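# Cooperative Online Learning With Unlimited Forwarding: The Quadratic Price of Adversarial Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative online learning, the agents of a network wake up one at a time, make a prediction, and share what they learn with their neighbors. With i.i.d. activations, the optimal regret after $T$ rounds is of order $\sqrt{\alpha T}$, where $\alpha$ is the independence number of the network. We show that this rate is unattainable under adversarial activations, even if each active agent forwards everything it knows. For every $\alpha$, we construct a network with clique cover number at most $\alpha^2$ on which every asynchronous protocol has regret $\Omega(\min\{T,\alpha\sqrt T\})$, which is tight for that network. We then give a decentralized algorithm with regret at most $\alpha\sqrt T$ on every network, provided that the flow of information splits and merges in a nested way. For such activations, the two bounds determine the worst-case regret, including its leading constant in dimension at least two. Finally, we show that a global clock does not restore the rate $\sqrt{\alpha T}$ either.

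## I. Introduction

Online convex optimization is a standard model of sequential prediction, in which a single learner can guarantee regret of order $\sqrt T$ [1]. In sensor networks and on mobile devices, however, the predictions are made by many agents. These agents wake up irregularly, transmit only while awake, and reach only their neighbors. No agent sees the whole data stream, so the attainable regret depends on the network.

This setting was formalized in [2]. For i.i.d. activations, the authors proved that the optimal regret is of order $\sqrt{\alpha T}$, where $\alpha$ is the independence number. For adversarial activations, they obtained $O(\sqrt{\bar\chi T})$, where $\bar\chi\ge\alpha$ is the clique cover number, by running a separate learner in each clique. This left open whether the rate $\sqrt{\alpha T}$ survives adversarial activations.

Later work enriched the communication. In [3], feedback travels over several hops, but the activations are stochastic. In [4], gradients are relayed through the network in every round. The bounds of [5] allow general asynchrony, but they grow with the feedback delays, which can be as large as $T$ when sleeping agents are silent. In [6], the active agent may also fetch information from its neighbors. The lower bound proved there activates agents that cannot communicate at all, as does the $\sqrt{\alpha T}$ lower bound of [2].

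There is good reason to expect that forwarding restores $\sqrt{\alpha T}$. If each active agent passes on its whole history, then among any $\alpha+1$ rounds, one knows about another. By Dilworth's theorem, the rounds split into $\alpha$ chains along which information is complete. One learner per chain would have regret $\sqrt{\alpha T}$.

In this paper, we show that this expectation is false. The chains exist only in hindsight, because an agent cannot tell how many others are acting on the same history. An adversary can exploit this uncertainty to replace $\alpha$ by $\alpha^2$.

### A. Contributions

- We prove a lower bound of order $\sqrt{T\min\{\chi,\alpha^2,T\}}$ on explicit networks with independence number $\alpha$ and clique cover number at most $\chi$. It allows unlimited messages, shared randomness, and full knowledge of the network. Hence, for $\chi\le\alpha^2$, forwarding does not improve the worst-case rate of the clique algorithm of [2].
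- We show that the gap is not an artifact of network size or of asynchrony. Networks of size polynomial in $\alpha$ force regret $\Omega(\alpha^{1-\varepsilon}\sqrt T)$. With a global clock, regret $\Omega(\alpha^{0.535}\sqrt T)$ is still unavoidable.
- We give an algorithm with regret at most $\alpha\sqrt T$ under nested activations, whatever the network and the dimension. Our lower bound uses only nested activations, so this guarantee is optimal.

### B. Organization and Notations

Section II introduces the model. Section III states the lower bounds and formulates the coordination problem that an optimal algorithm has to solve. Section IV develops the algorithm, and Section V concludes. The proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_n$ for the integers modulo $n$. The Euclidean norm is $\|\cdot\|$, and $\mathcal B$ is the unit ball of $\mathbb R^d$. For a graph $G$, $\alpha(G)$ is the size of a largest independent set, and $\bar\chi(G)$ is the least number of cliques that partition its vertices. We set $c_1=1/\sqrt2$ and $c_d=1$ for $d\ge2$.

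## II. System Model

### A. Cooperative Online Learning Model

The agents are the vertices of a finite undirected graph $G$. An adversary fixes in advance agents $v_1,\dots,v_T$ and convex $1$-Lipschitz losses $f_1,\dots,f_T$ on $\mathbb R^d$. Round $t$ has three steps:

- Agent $v_t$ predicts $x_t\in\mathcal B$.
- It observes $f_t$ and incurs the loss $f_t(x_t)$.
- It sends an arbitrary message to its neighbors, which arrives before the next round.

The regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal B}\sum_{t=1}^T f_t(u).
$$
For $d=1$ and linear losses, this is prediction with two experts, up to scaling.

### B. Communication Model

Inactive agents receive messages but send none. All agents know $G$ and $T$ and share a random seed. The prediction and the message of an agent may depend on its identity, on the seed, and on the ordered list of losses and messages that it has seen, together with their senders.

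Unless stated otherwise, the system is *asynchronous*, meaning that agents do not observe the round number $t$. The algorithms of [2], [6] also use only local counters. In the *clocked* variant, agents do observe round numbers.

Let $R_T(G)$ be the infimum, over asynchronous protocols, of the worst-case expected regret. Let $R_T^{\rm clock}(G)$ be its clocked counterpart. Following [2], each clique of an optimal partition can run projected gradient descent from the origin on its own rounds. With a common step size $\eta$, the regret is at most $\bar\chi(G)/(2\eta)+\eta T/2$. Always predicting $0$ gives regret at most $T$. Hence
$$
R_T(G)\le\sqrt{T\min\{\bar\chi(G),T\}}. \tag{1}
$$

### C. Activation Model

Write $s\prec t$ if there are rounds $s=t_0<t_1<\dots<t_r=t$, with $r\ge1$, whose consecutive agents are equal or adjacent. This is the causal order of [7]. The set $D_t=\{s:s\prec t\}$ consists of the rounds that round $t$ can know about.

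The *width* $w(P)$ of a partial order $P$ is the largest number of pairwise incomparable elements. Incomparable rounds have distinct, nonadjacent agents, so the causal order has width at most $\alpha(G)$.

The series composition $P;Q$ of two orders places all of $P$ below all of $Q$. The parallel composition $P\parallel Q$ leaves them incomparable, so its width is $w(P)+w(Q)$. An order is *series-parallel* if it can be built from single elements by these two operations [8]. Every subset of such an order is again series-parallel.

We call the activations *nested* if their causal order is series-parallel. This describes a system that splits without notice into isolated groups, which may split further and later reunite in the reverse order. Let $R_T^{\rm nest}(G)\le R_T(G)$ be the minimax regret under nested activations.

## III. Regret Analysis and Problem Formulation

In this section, we construct the hard networks and state the lower bounds. We then isolate the coordination problem that underlies them.

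### A. Regret Analysis

Fix integers $1\le\beta\le\alpha$ and $L\ge1$. A *position* is a pair $p\in\mathcal I=[\alpha]\times[L]$, consisting of a column and a level. The network $G(\alpha,\beta,L)$ has one agent $(p,y)$ for each position $p$ and each key vector $y\in\mathbb Z_\beta^{\mathcal I}$. It also has a *hub*, which is adjacent to every other agent. Distinct agents $(p,y)$ and $(q,y')$ are adjacent unless one of the following holds:

- **(N1)** $p=q$, and $y-y'$ is a nonzero constant vector.
- **(N2)** $p$ and $q$ lie in different columns, and $y_q=y'_p$.

The keys prevent an agent's identity from revealing who else is active. Vertices carrying such labels are also used to extend partial automorphisms of graphs [9].

**Theorem 1.** *The network $G=G(\alpha,\beta,L)$ satisfies $\alpha(G)=\alpha$ and $\bar\chi(G)\le\alpha\beta$. Moreover:*

*(a) Let $\chi\ge\alpha$ and $\beta=L=\lfloor\min\{\chi,\alpha^2\}/\alpha\rfloor$. Then, for all $d,T\ge1$,*
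$$
R_T^{\rm nest}(G)\ge\frac1{40}\sqrt{T\min\{\chi,\alpha^2,T\}}. \tag{2}
$$

*(b) For every $\beta\le\alpha$, every $\varepsilon>0$, and all sufficiently large $L$,*
$$
\liminf_{T\to\infty}\frac{R_T^{\rm nest}(G)}{\sqrt T}\ge(1-\varepsilon)\,c_d\sqrt{\alpha\beta}. \tag{3}
$$

*Proof:* See Appendix A.

**Remark 1.** For $\chi=\alpha^2$, the regret stays linear for about $\alpha^2$ rounds, against $\alpha$ rounds under i.i.d. activations. For $d\ge2$, (3) matches (1) in the leading constant.

**Remark 2.** The following example with $\alpha=2$ shows the mechanism. Each sign is the gradient of one round.

| Probability | Causal order | Sum of gradients |
|---|---|---|
| $2/7$ | $(+\,;+)\parallel(+\,;+)$ | $4$ |
| $2/7$ | $+\,;(-\parallel-)$ | $-1$ |
| $3/7$ | $-\parallel-$ | $-2$ |

Among rounds that see nothing, each sign occurs $6/7$ times on average. Among rounds that see one $+$, each sign occurs $4/7$ times on average. So no prediction based on the visible gradients gains anything in expectation. Yet the mean squared sum is $2.3$ times the mean number of rounds, whereas two known chains allow a ratio of at most $2$.

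In general, duplicating the last step of a failed run gains one factor $\alpha$, and duplicating an entire successful run gains another. The runs resemble the extremal martingales for Doob's maximal inequality [10].

The networks in Theorem 1(a) can be exponentially large in $\alpha$, and the proof relies on the absence of a clock. The next theorem addresses both points.

**Theorem 2.** *(a) For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For each $\alpha=2^r$, $r\ge1$, some network $G$ with independence number $\alpha$ and at most $\alpha^C$ agents satisfies*
$$
\liminf_{T\to\infty}R_T(G)/\sqrt T\ge c_d\,\alpha^{1-\varepsilon}.
$$

*(b) For each $\alpha=2^r$, $r\ge1$, some network $G$ with independence number $\alpha$ and $5^r$ agents satisfies*
$$
\liminf_{T\to\infty}R_T^{\rm clock}(G)/\sqrt T\ge c_d\,\alpha^{0.535}.
$$

*Proof:* See Appendix B.

**Remark 3.** Theorem 1 extends to the protocol of [6], in which the active agent also fetches information. The lower bound there is of order $\sqrt{\alpha_2T}$, where $\alpha_2$ is the largest number of agents at pairwise distance at least three. Subdivide each edge of $G$ by a new vertex, join all new vertices into a clique, and never activate them. The resulting network has $\alpha_2=\alpha(G)$. A new vertex learns only what the two endpoints of its edge tell it, so every protocol can be simulated on $G$. The worst-case regret in that model is therefore $\Omega(\min\{T,\alpha_2\sqrt T\})$.

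### B. Problem Formulation

The lower bound exploits agents that spend the same past gains concurrently. To match it, we need a rule that limits such spending but always leaves room to move.

**Problem 1** (Shared Counter Problem). *A counter starts at $A\in[0,\alpha^2]$. The rounds form a series-parallel order of width at most $\alpha$. Round $t$ sees only the order on $D_t$ and the increments $(\psi_s)_{s\in D_t}$. It must announce allowances $a_t,b_t\ge0$ with*
$$
a_t+b_t\ge1, \tag{4}
$$
*after which an arbitrary increment $\psi_t\in[-a_t,b_t]$ is chosen. Find a rule that guarantees*
$$
0\le A+\sum_t\psi_t\le\alpha^2. \tag{5}
$$

Reserving part of a counter for concurrent users is the idea of escrow transactions [11]. The difficulty here is to maintain (4) although no round knows which others are concurrent with it.

## IV. Allowance Rule and Decentralized Threshold Algorithm

In this section, we solve Problem 1, convert the solution into a learning algorithm, and bound its regret.

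### A. Allowance Rule

A nonempty series-parallel order splits uniquely into a series of *stages*, each of which is a single element or a parallel composition. Write $P=H;B$, where $B$ is the last stage and $H$ may be empty. Let $\psi(B)=\sum_{t\in B}\psi_t$. For $j\in[\alpha]$, define
$$
N_j(\emptyset)=\frac{jA}{\alpha},\qquad
N_j(H;B)=\min_{\max\{j,w(B)\}\le J\le\alpha}\ \frac jJ\big(N_J(H)+\psi(B)\big), \tag{6}
$$
where $J$ is an integer. We interpret $N_j(P)$ as the amount that a continuation of width $j$ may withdraw. Define $N'_j$ in the same way, with $(A,\psi)$ replaced by $(\alpha^2-A,-\psi)$. The allowances are
$$
a_t=N_1(D_t),\qquad b_t=N'_1(D_t). \tag{7}
$$

**Lemma 1.** *Rule (7) solves Problem 1.*

*Proof:* See Appendix C.

### B. Decentralized Threshold Algorithm

*1) Algorithm Development:* We first describe a single coordinate. We keep one counter for each $z\in\mathbb R$. It starts at $A(z)=\alpha^2$ if $z<0$, and at $A(z)=0$ otherwise. Round $t$ changes counter $z$ by $\psi_t(z)$, and rule (7) gives allowances $a_t(z)$ and $b_t(z)$. For a threshold $\theta$, define
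$$
\psi_t^\theta(z)=\begin{cases}b_t(z),&z<\theta,\\-a_t(z),&z\ge\theta,\end{cases}
\qquad
\Gamma_t(\theta)=\int_{\mathbb R}\psi_t^\theta(z)\,dz. \tag{8}
$$

By induction on $t$, $a_t$ and $b_t$ are step functions, with $a_t(z)=0$ for large $z$ and $b_t(z)=0$ for large $-z$. Hence $\psi_t^\theta$ is a step function with bounded support. The function $\Gamma_t$ is continuous and piecewise linear, with slope $a_t+b_t\ge1$. It is therefore a bijection of $\mathbb R$.

Algorithm 1 applies this construction to each coordinate $i\in[d]$. Steps 3 and 4 handle the constraint $x_t\in\mathcal B$ by the reduction of [12].

> **Algorithm 1: Decentralized Threshold Algorithm** (agent $v_t$, step size $\eta$)
>
> 1. From the stored messages, recover the order on $D_t$ and the increments $\psi_{s,i}$, $s\in D_t$.
> 2. For each $i$, compute (7) and (8), and set $m_{t,i}=\Gamma_{t,i}^{-1}(0)$.
> 3. Predict the projection $x_t$ of $m_t$ onto $\mathcal B$. Take a subgradient $g_t$ of $f_t$ at $x_t$.
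> 4. Let $n_t=(m_t-x_t)/\|m_t-x_t\|$, or $n_t=0$ if $m_t=x_t$. Set $\tilde g_t=g_t-\min\{0,\langle g_t,n_t\rangle\}\,n_t$.
> 5. For each $i$, set $\psi_{t,i}=\psi_{t,i}^{\theta}$ with $\theta=\Gamma_{t,i}^{-1}(-\eta\tilde g_{t,i})$.
> 6. Send the order and the increments on $D_t\cup\{t\}$ to all neighbors.

Rounds are named by their agent and its local counter, so neither a clock nor knowledge of $G$ is needed.

*2) Complexity and Communication Overhead:* Each round adds at most one breakpoint per coordinate. Thus (6) has to be evaluated on at most $T+2$ intervals per coordinate. The number of arithmetic operations and the number of reals per message are polynomial in $T$, $d$ and $\alpha$. We have not tried to minimize them.

### C. Performance Analysis

**Theorem 3.** *Suppose that the activations are nested and that their causal order has width at most $\alpha$. Then, for every $u\in\mathcal B$, Algorithm 1 satisfies*
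$$
\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\frac{\alpha^2\|u\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|^2. \tag{9}
$$
*In particular, taking $\alpha=\alpha(G)$ and $\eta=\alpha/\sqrt T$ gives $R_T^{\rm nest}(G)\le\alpha(G)\sqrt T$ for every network $G$.*

*Proof:* See Appendix D.

Combining (1) with Theorems 1 and 3 gives the following characterization.

**Corollary 1.** *Let $\alpha\le\chi$, and take suprema over networks with $\alpha(G)\le\alpha$ and $\bar\chi(G)\le\chi$. For all $d$ and $T$,*
$$
\frac1{40}\le\frac{\sup_G R_T^{\rm nest}(G)}{\sqrt{T\min\{\chi,\alpha^2,T\}}}\le1.
$$
*If $\chi\le\alpha^2$, the same bounds hold for $\sup_GR_T(G)$, that is, under arbitrary activations. If $\chi\ge\alpha^2$ and $d\ge2$, then $\sup_GR_T^{\rm nest}(G)=(1-o(1))\,\alpha\sqrt T$ as $T\to\infty$.*

**Remark 4.** We do not determine the worst-case regret for non-nested activations when $\chi>\alpha^2$. In that case our lower bound applies but Theorem 3 does not. We also do not claim that the exponent in Theorem 2(b) is optimal.

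**Remark 5.** A related quadratic loss is known in combinatorics. Partitioning an order of width $\alpha$ into chains online, when each new element is maximal, requires $\alpha(\alpha+1)/2$ chains in the worst case [13]. That result implies neither of our bounds: its algorithm sees all earlier elements, and a learner need not form chains.

## V. Conclusion

We have shown that adversarial activations rule out regret of order $\sqrt{\alpha T}$ in cooperative online learning, regardless of what the active agents send. Asynchronous protocols can be forced to incur regret of order $\alpha\sqrt T$, and a polynomial gap remains with a global clock. The asynchronous lower bound is tight for arbitrary activations when the clique cover number is at most $\alpha^2$. For nested activations, it is tight without any restriction on the clique cover number.

## Appendix

### A. Proof of Theorem 1

*1) Graph parameters.* Consider an independent set with at least two agents. It does not contain the hub. Suppose that two of its agents share a column. By (N1), they have the same position, and their keys differ in every coordinate. No agent from another column can then satisfy (N2) with both. So the whole set has a single position, and its size is at most $\beta\le\alpha$.

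Otherwise, the set has at most one agent per column. Agents with zero keys in distinct columns are pairwise nonadjacent, so $\alpha(G)=\alpha$.

Now group the agents $(p,y)$ by the column of $p$ and the value $y_p$. Neither (N1) nor (N2) holds within a group. Adding the hub to one group gives $\bar\chi(G)\le\alpha\beta$.

*2) From fair episodes to regret.* The *record* $I_t$ of round $t$ consists of $v_t$ and the chronological list of the pairs $(v_s,f_s)$, $s\in D_t$. In the clocked model, it also contains $t$ and the round numbers of these pairs. The record $I_t$ determines $I_s$ for all $s\prec t$. By induction, once the seed is fixed, $x_t$ is a function of $I_t$.

An *episode* is a random sequence $(v_t,g_t)_{t\le\tau}$ with $g_t\in\{-1,0,1\}$, $\tau\ge1$ and $\mathbb E\tau^2<\infty$. Its records are defined as above, with $g_s$ in place of $f_s$. It is *fair* if
$$
\mathbb E\sum_{t\le\tau}g_tF(I_t)=0\quad\text{for every bounded function }F.
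$$
Its *sum* is $Y=\sum_{t\le\tau}g_t$, and its *efficiency* is $\mathbb EY^2/\mathbb E\tau$.

Suppose that an episode is played after some prefix. A causal path from the prefix to round $t$ enters the episode either at $t$ or at a round in the episode's own record of $t$. Hence:

(∗) The full record of a round is determined by the prefix and by its record within the episode.

**Lemma 2.** *Take independent copies of a fair episode, with sums $Y_n$ and lengths $\tau_n$.*

*(i) If $\nu$ is a stopping time with $\tau_1+\dots+\tau_\nu\le T$ surely, then the minimax regret is at least $c_d\,\mathbb E\big(\sum_{n\le\nu}Y_n^2\big)^{1/2}$.*

*(ii) If the efficiency is $\rho$, then the minimax regret is at least $(c_d\sqrt\rho-o(1))\sqrt T$ as $T\to\infty$.*

*Proof:* Play the copies in succession. In copy $n$, use the losses $f_t(x)=g_t\langle e_n,x\rangle$, where $e_n$ is a unit vector. For $d=1$, let the $e_n$ be independent random signs. For $d\ge2$, choose $e_n$ orthogonal to $\sum_{n'<n}Y_{n'}e_{n'}$, as in [14].

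For (i), use zero losses after copy $\nu$. Condition on the seed, the first $n-1$ copies, and $e_1,\dots,e_n$. These determine whether $\nu\ge n$. By (∗) and fairness, the expected loss of the agents in copy $n$ is zero. The expected regret is therefore $\mathbb E\|\sum_{n\le\nu}Y_ne_n\|$. For $d\ge2$, this norm equals $(\sum_{n\le\nu}Y_n^2)^{1/2}$. For $d=1$, condition on the copies and use Khintchine's inequality $\mathbb E|\sum_nY_ne_n|\ge(\frac12\sum_nY_n^2)^{1/2}$ [15].

For (ii), let $\nu$ be the index of the copy containing round $T$. Extend the protocol by predicting $0$ on records with $T$ or more entries, and apply the same argument to $\nu$ complete copies. Discarding the rounds after $T$ changes the regret by at most $2\max_{n\le T}\tau_n$. This has expectation $o(\sqrt T)$, because $\mathbb E\tau^2<\infty$. By the strong law, $T^{-1}\sum_{n\le\nu}Y_n^2\to\rho$ almost surely, and Fatou's lemma gives the claim. ∎

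*3) The hard episode.* Fix positive integers $j\le\alpha$, $k\le\beta$, $\ell\le L$, $\lambda$ and $h_1,\dots,h_\ell$. For $0\le s\le\ell$, let
$$
\mu_s=\Big(1+\frac1{\lambda k}\Big)^{\ell-s},\qquad\text{so that}\qquad \mu_s=1+\sum_{r=s+1}^{\ell}\frac{\mu_r}{\lambda k}. \tag{10}
$$
Put $Z=1/j+\mu_0-1$.

In a *level-$s$ walk*, one agent is activated repeatedly. Its gradients are the steps of a simple random walk started at $0$ and stopped at $h_s$ or $-\lambda h_s$. The walk ends at $h_s$ with probability $\lambda/(1+\lambda)$, and its mean length is $\lambda h_s^2$. A *rise* is such a walk conditioned to end at $h_s$, and a *fall* is one conditioned to end at $-\lambda h_s$.

The episode selects one of the following scenarios, whose probabilities sum to one by (10). Given the scenario, the walks are independent of each other and of the keys.

- *Success*, with probability $1/(jZ)$. Draw key vectors $(y^p)_{p\in\mathcal I}$ uniformly, subject to $y^p_q=y^q_p$ whenever $p$ and $q$ lie in different columns. For each column $c\in[j]$ in turn, the agents $(p,y^p)$ with $p=(c,1),\dots,(c,\ell)$ successively perform rises.
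- *Failure at level $s\in[\ell]$*, with probability $\mu_s/(\lambda kZ)$. Draw a uniform column $c\in[j]$ and independent uniform keys for its positions. The agents at levels $1,\dots,s-1$ successively perform rises. Then, with $p=(c,s)$, the $k$ agents $(p,y^p+i\mathbf 1)$, $0\le i<k$, successively perform falls.

The episode ends with one round of the hub, with gradient $0$.

Agents at different levels of one column are adjacent. In a success, different columns are mutually nonadjacent by (N2). In a failure, the falling agents are mutually nonadjacent by (N1). Consequently, the causal order of an episode is series-parallel. The hub places successive episodes in series, and we also assign it all padding rounds. The activations in Lemma 2 are therefore nested.

We now verify fairness. In every scenario, the record of a round in a level-$s$ walk of column $c$ consists of exactly the following:

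- the column $c$ and the keys of the $s$ agents involved;
- the complete rises at levels $1,\dots,s-1$;
- the steps taken so far in the current walk.

The keys and the earlier rises have the same joint law in all scenarios, and they are independent of the current walk. Indeed, the constraints in a success never link two coordinates within one column, and adding a constant preserves the uniform law.

By (10), the expected numbers of rises and of falls at position $(c,s)$ are, respectively,
$$
\frac1{jZ}+\sum_{r=s+1}^{\ell}\frac{\mu_r}{\lambda kZ}\cdot\frac1j=\frac{\mu_s}{jZ}
\qquad\text{and}\qquad
\frac{\mu_s}{\lambda kZ}\cdot\frac kj=\frac{\mu_s}{\lambda jZ}. \tag{11}
$$
Their ratio is $\lambda:1$, as for an unconditioned walk. The contribution of position $(c,s)$ to $\mathbb E\sum_tg_tF(I_t)$ is thus a multiple of the same expectation for an unconditioned walk, which is zero. So the episode is fair.

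Keeping only the success scenario in $\mathbb EY^2$, and using (11) for the length, we obtain
$$
\mathbb EY^2\ge\frac jZ\Big(\sum_{s=1}^\ell h_s\Big)^2,\qquad
\mathbb E\tau=1+\frac{1+\lambda}{Z}\sum_{s=1}^\ell\mu_sh_s^2. \tag{12}
$$

*4) Proof of (b).* Take $j=\alpha$, $k=\beta$, $\ell=L$ and $h_s=M/\mu_s$, where $M$ is a multiple of $(\lambda k+1)^\ell$. By (12), as $M\to\infty$, the lower limit of the efficiency is at least
$$
\frac{\alpha}{1+\lambda}\sum_{s=1}^L\frac1{\mu_s}
=\frac{\alpha(\lambda\beta+1)}{1+\lambda}\Big(1-\Big(1+\frac1{\lambda\beta}\Big)^{-L}\Big).
$$
This is arbitrarily close to $\alpha\beta$ when first $\lambda$ and then $L$ are chosen large. Lemma 2(ii) gives (3).

*5) Proof of (a).* If $T<7$, a single gradient with a random sign gives regret $1\ge T/40$. Otherwise, let $Q=\min\{\chi,\alpha^2,T/7\}\ge1$. If $Q\le\alpha$, take $j=\lfloor Q\rfloor$ and $k=1$. If $Q>\alpha$, take $j=\alpha$ and $k=\lfloor Q/\alpha\rfloor\le\beta$. In both cases, $Q/2\le jk\le Q$.

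Set $\ell=k$, $\lambda=1$ and $h_s=1$, so that each walk has one step. Since $Z\le\mu_0<3$, a success has probability at least $1/(3j)$. It has sum $jk$ and length $jk+1$. A failure has length at most $2k$.

Let $n=\lfloor T/(7jk)\rfloor\ge T/(14jk)$. Stop after $n$ successes or $3jn$ episodes, whichever comes first. This takes at most $2k\cdot3jn+jkn\le T$ rounds. A binomial variable is at least the floor of its mean with probability at least $1/2$ [16]. Hence $n$ successes occur with probability at least $1/2$, and Lemma 2(i) yields
$$
R_T^{\rm nest}(G)\ge\frac{jk\sqrt n}{2\sqrt2}\ge\sqrt{\frac{QT}{224}}\ge\sqrt{\frac{T\min\{\chi,\alpha^2,T\}}{1568}}.
$$
Since $1568<40^2$, this proves (2). ∎

### B. Proof of Theorem 2

In the lexicographic product $G[G']$, the agents $(v,v')$ and $(w,w')$ are adjacent if $v$ and $w$ are adjacent, or if $v=w$ and $v'$ and $w'$ are adjacent. The number of agents and the independence number are both multiplicative under this product.

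**Lemma 3.** *In either the asynchronous or the clocked model, suppose that $G$ has a fair episode with gradients $\pm1$, bounded sum, and efficiency $\rho_0>\rho>0$. Then its $r$-th lexicographic power has a fair episode with efficiency at least $\rho^r$.*

*Proof:* Call a fair episode *exact* if its gradients are $\pm1$, its law is invariant under negating all gradients, and $|Y|$ is a positive constant.

We first construct an exact episode on $G$. Let $|Y|\le M$, and fix an integer $K>M$. Concatenate independent copies, each multiplied by a random sign, until the running sum exceeds $K-M$ in absolute value. It is then at most $K$ in absolute value. Next, give one agent independent random signs until the sum reaches $\pm K$.

By (∗), the result is fair. The number of copies has a geometric tail, so the length has a finite second moment. By Wald's identities, the first phase has mean length at most $K^2/\rho_0$. The second has mean length at most $K^2-(K-M)^2\le2MK$. For large $K$, we obtain an exact episode with efficiency at least $\rho$.

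It remains to combine an exact *outer* episode on $G$ with an exact *inner* episode on $G'$ so that the efficiencies multiply. Let $E_1,E_2,\dots$ be independent inner episodes, conditioned on a positive sum and independent of the outer episode. Replace outer round $(v_t,g_t)$ by $E_t$, played by the agents $(v_t,\cdot)$, with all gradients multiplied by $g_t$. The absolute sums multiply, and so do the mean lengths. The sign symmetry and the finite second moment are preserved.

To check fairness, consider a round inside $E_t$. Causal paths project to causal paths of the outer episode. The record of this round is therefore determined by three objects: the outer record $I_t$, the episodes $E_s$ attached to the entries of $I_t$, and the inner record. In the clocked model, we also include the remaining $E_s$ with $s<t$, which determine the round numbers.

The included episodes are independent of $E_t$ and of the outer episode, and their number is determined by $I_t$. For each value of the outer record, the signs $g_t=1$ and $g_t=-1$ occur equally often in expectation. The equal mixture of $E_t$ and its negation is the unconditioned inner episode, which is fair. Hence each value of the outer record contributes zero, and the combined episode is exact. Induction on $r$ proves the lemma. ∎

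For (a), take the episode of Appendix A on $G(2,2,L)$ and delete its final hub round. It remains fair and has a bounded sum. Its efficiency exceeds $4^{1-\varepsilon}$ for suitable parameters. Lemmas 3 and 2(ii) give the claim, with $C$ equal to the binary logarithm of the number of agents of $G(2,2,L)$.

For (b), take the cycle $0,1,2,3,4$, which has independence number $2$. Draw a uniform sign $\sigma$ and, independently, a uniform row of the following table. Each entry gives an agent and its gradient.

| Row | Round 1 | Round 2 | Round 3 |
|---|---|---|---|
| I | $(1,\sigma)$ | $(0,-\sigma)$ | $(2,-\sigma)$ |
| II | $(1,\sigma)$ | $(0,\sigma)$ | $(3,\sigma)$ |
| III | $(1,\sigma)$ | $(4,\sigma)$ | $(2,\sigma)$ |

Agents $1$, $3$ and $4$ see no earlier round, so their gradients are uniform given their records. Agent $0$ has the same clocked record in rows I and II, with opposite gradients. The same holds for agent $2$ in rows I and III. The episode is thus fair in the clocked model.

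Its sum satisfies $\mathbb EY^2=(1+9+9)/3$, so its efficiency is $19/9>2.1>2^{1.07}$. Lemmas 3 and 2(ii) give (b). ∎

### C. Proof of Lemma 1

We use two consequences of (6). First, $N_j(P)/j$ is nondecreasing in $j$, because the range of the minimum shrinks as $j$ grows. Therefore
$$
N_i(P)+N_j(P)\le N_{i+j}(P)\qquad\text{for }i+j\le\alpha. \tag{13}
$$
Second, choosing $J=j$ at each stage of a series-parallel order $Q$ gives
$$
N_j(H;Q)\le N_j(H)+\psi(Q)\qquad\text{for }j\ge w(Q). \tag{14}
$$

Let $P$ be series-parallel of width at most $\alpha$, with $-a_t\le\psi_t\le b_t$ for all $t\in P$. These hypotheses pass to every downward closed subset of $P$. We prove by induction on $|P|$ that, for all $i,j\in[\alpha]$,
$$
N_i(P)\ge0,\qquad N'_j(P)\ge0,\qquad N_i(P)+N'_j(P)\ge ij. \tag{15}
$$
The last inequality has the form of the Gale–Ryser condition for an $\alpha\times\alpha$ matrix [17].

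For $P=\emptyset$, both terms are nonnegative, and their sum is at least $\min\{i,j\}\,\alpha\ge ij$.

Now let $P=H;B$, with last stage $B$. To prove $N_i(P)\ge0$, we show that $N_J(H)+\psi(B)\ge0$ whenever $w(B)\le J\le\alpha$.

If $B=\{t\}$, then $D_t=H$. The induction hypothesis gives $N_J(H)\ge JN_1(H)\ge N_1(H)=a_t\ge-\psi_t$.

If $B=B_1\parallel B_2$, put $J_1=w(B_1)$ and $J_2=J-J_1\ge w(B_2)$. By (13) and (14),
$$
N_J(H)+\psi(B)\ge N_{J_1}(H;B_1)+N_{J_2}(H;B_2)\ge0,
$$
since $H;B_1$ and $H;B_2$ are smaller downward closed subsets of $P$. The same argument gives $N'_j(P)\ge0$.

For the last inequality in (15), let $I$ and $J$ attain the minima that define $N_i(P)$ and $N'_j(P)$. Set
$$
X=N_I(H)+\psi(B)\ge0,\qquad X'=N'_J(H)-\psi(B)\ge0.
$$
The increments of the last stage cancel, so $X+X'\ge IJ$ by induction. Since $i\le I$ and $j\le J$,
$$
N_i(P)+N'_j(P)=\frac iIX+\frac jJX'\ge\frac{ij}{IJ}(X+X')\ge ij.
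$$

Applying (15) to $P=D_t$ with $i=j=1$, successively in $t$, shows that $a_t,b_t\ge0$ and that (4) holds. For the whole order $P$, (14) and (15) give $A+\psi(P)\ge N_\alpha(P)\ge0$. Likewise, $\alpha^2-A-\psi(P)\ge0$. This is (5). ∎

### D. Proof of Theorem 3

Fix one coordinate and omit its index, so that $u$, $m_t$ and $\tilde g_t$ are scalars. Let $\theta$ be the threshold chosen in Step 5 of round $t$. By (8),
$$
\int(z-m_t)\psi_t(z)\,dz=\int(z-m_t)\psi_t^{m_t}(z)\,dz+\int_{m_t}^{\theta}(z-m_t)\Gamma_t'(z)\,dz.
$$
The first integrand on the right is nonpositive everywhere. Since $\Gamma_t(m_t)=0$ and $\Gamma_t'\ge1$, the numbers $z-m_t$ and $\Gamma_t(z)$ have the same sign, and $|z-m_t|\le|\Gamma_t(z)|$. The second integral is therefore at most
$$
\int_{m_t}^\theta\Gamma_t(z)\Gamma_t'(z)\,dz=\frac{\Gamma_t(\theta)^2}2=\frac{\eta^2\tilde g_t^2}{2}.
$$
Using $\int\psi_t(z)\,dz=-\eta\tilde g_t$, we obtain
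$$
\int(z-u)\psi_t(z)\,dz\le\frac{\eta^2\tilde g_t^2}{2}-\eta\tilde g_t(m_t-u). \tag{16}
$$

Let $\Psi=\sum_t\psi_t$. Every increment respects its allowances, so Lemma 1 applies to each counter. It gives $-\alpha^2\le\Psi(z)\le0$ for $z<0$, and $0\le\Psi(z)\le\alpha^2$ for $z\ge0$. Hence $(z-u)\Psi(z)$ can be negative only for $z$ between $0$ and $u$, and
$$
\int(z-u)\Psi(z)\,dz\ge-\frac{\alpha^2u^2}{2}. \tag{17}
$$

We sum (16) over the rounds, apply (17), and then sum over the coordinates. In vector notation, this yields
$$
\sum_{t=1}^T\langle\tilde g_t,m_t-u\rangle\le\frac{\alpha^2\|u\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|\tilde g_t\|^2. \tag{18}
$$

It remains to undo the projection. Step 4 either leaves $g_t$ unchanged or removes its component along $n_t$, so $\|\tilde g_t\|\le\|g_t\|$. We claim that
$$
\langle g_t,x_t-u\rangle\le\langle\tilde g_t,m_t-u\rangle\qquad\text{for all }u\in\mathcal B. \tag{19}
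$$
If $\langle g_t,n_t\rangle\ge0$, then $\tilde g_t=g_t$ and $\langle g_t,m_t-x_t\rangle\ge0$, which gives (19). Otherwise, $\tilde g_t$ is orthogonal to $m_t-x_t$, and so
$$
\langle g_t,x_t-u\rangle=\langle\tilde g_t,m_t-u\rangle+\langle g_t,n_t\rangle\langle n_t,x_t-u\rangle.
$$
The last term is nonpositive, because the projection satisfies $\langle n_t,x_t-u\rangle\ge0$.

By convexity, $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle$. Combining this with (18) and (19) proves (9). ∎

## References

[1] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[2] N. Cesa-Bianchi, T. Cesari, and C. Monteleoni, "Cooperative online learning: Keeping your neighbors updated," in *Proc. ALT*, 2020.

[3] N. Cesa-Bianchi, T. Cesari, and R. Della Vecchia, "Cooperative online learning with feedback graphs," *Trans. Mach. Learn. Res.*, 2024.

[4] D. van der Hoeven, H. Hadiji, and T. van Erven, "Distributed online learning for joint regret with communication constraints," in *Proc. ALT*, 2022.

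[5] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *J. Mach. Learn. Res.*, vol. 23, 2022.

[6] J. Achddou, N. Cesa-Bianchi, and P. Laforgue, "Multitask online learning: Listen to the neighborhood buzz," in *Proc. AISTATS*, 2024.

[7] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Commun. ACM*, vol. 21, 1978.

[8] J. Valdes, R. E. Tarjan, and E. L. Lawler, "The recognition of series parallel digraphs," *SIAM J. Comput.*, vol. 11, 1982.

[9] J. Hubička, M. Konečný, and J. Nešetřil, "All those EPPA classes (strengthenings of the Herwig–Lascar theorem)," *Trans. Amer. Math. Soc.*, vol. 375, 2022.

[10] L. E. Dubins and D. Gilat, "On the distribution of maxima of martingales," *Proc. Amer. Math. Soc.*, vol. 68, 1978.

[11] P. E. O'Neil, "The escrow transactional method," *ACM Trans. Database Syst.*, vol. 11, 1986.

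[12] A. Cutkosky, "Parameter-free, dynamic, and strongly-adaptive online learning," in *Proc. ICML*, 2020.

[13] S. Felsner, "On-line chain partitions of orders," *Theor. Comput. Sci.*, vol. 175, 1997.

[14] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proc. COLT*, 2008.

[15] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[16] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, 1980.

[17] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.
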